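\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\Nw}{\mathcal N}
\newcommand{\Sw}{\mathcal S}
\newcommand{\Lw}{\mathcal L}
\newcommand{\Hw}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}{\operatorname{av}}

\title{Systemic risk under imitation: a universal bound on crisis sizes in diversified financial networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a growing financial network whose agents choose a liquid reserve from a finite menu by copying the more successful of two sampled agents. Among agents that do not default, a smaller reserve earns more; defaulters earn nothing. Shocks are independent and bounded, agents are placed on the network at random, and a vanishing fraction of experimenters keeps every strategy in use. Imitation between two strategies has been found to avert systemic risk. We show that a menu that is fine relative to the shocks leads to the opposite outcome.

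On any sequence of networks, the logarithmic time average of the default fraction $D$ is asymptotically at most $1/2$, and it is at least nearly $1/2$ on infinitely many long time windows. On diversified networks with a fixed recovery rate and small shocks, the distribution of $D$ over these windows dominates the parameter-free law $P(D\le u)=(2-u)^{-2}$, in increasing convex order and up to an explicit error. This holds almost surely, whether or not the dynamics converge. In particular, the rounds in which a majority defaults have upper frequency at least nearly $1/3$. For general clearing rules with a bankruptcy cost the corresponding bound is $1/4$. For all such rules, the default fraction at an equilibrium of the underlying game converges to the same law, as first the network grows and then the shocks become small and the menu fine.
\end{abstract}

\noindent{\bf Keywords:} Replicator dynamics, Systemic risk, Financial network, Default cascade, Convex order.

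\noindent{\bf JEL Classification:} C73, G01, G21.

\section{Introduction}

We consider agents that lend to one another and hold reserves against shocks. An agent whose reserve is too small defaults, its creditors receive less, and they may default in turn. Most of the theory of such cascades takes the balance sheets as given (\cite{EN,AOT,GK,RV}). On large random networks with independent shocks, the fraction of defaults then obeys a law of large numbers, except at special critical balance sheets (\cite{ACM,ACS}).

Saha and Kavitha \cite{SK20,SK22} asked what happens when the agents adapt. In their model the network grows, and entrants and incumbents choose between a risky and a less risky portfolio by comparing two realized returns. The conclusion of \cite{SK22} is that this simple rule steers the network away from the \emph{systemic risk regime}, in which a majority defaults. It is natural to ask whether this is a property of imitation or of the two portfolios on offer, and more generally which distribution of crisis sizes imitation produces.

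The present paper keeps the entry, switching and observation errors of \cite{SK22}, but lets the agents choose among many reserve levels. It works with the exact clearing vector of the finite network in each round. The distribution that emerges is
\begin{equation}\label{law}
P(D^*\le u)=\frac1{(2-u)^2},\qquad 0\le u\le1 .
\end{equation}
It has mean $1/2$, an atom of mass $1/4$ at zero, and mass $5/9$ above $1/2$. Our results are the following. They hold up to errors that vanish when the menu is fine relative to the shocks and, for (ii) and (iii), when the shocks are small relative to the bankruptcy cost.
\begin{enumerate}
\item[(i)] On any sequence of networks, at most half of the agents default in the long-run logarithmic average, and at least half do so on infinitely many long time windows (Theorem~\ref{T1}).
\item[(ii)] On diversified networks with a fixed recovery rate, the distribution of the default fraction over those windows dominates \eqref{law} in increasing convex order. With any bankruptcy cost, a majority defaults in at least a quarter of these (weighted) rounds, and so does any prescribed fraction $\theta<1$ of the agents in a positive share of them (Theorem~\ref{T2}).
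\item[(iii)] On diversified networks with any bankruptcy cost, the default fraction at an equilibrium has the law \eqref{law} itself (Theorem~\ref{T3}).
\end{enumerate}
Thus arbitrarily small independent shocks produce aggregate randomness of order one. The results rely on three features of the model: survivors are ranked by their reserves, positions in the network are independent of strategies, and no strategy is ever forgotten. They do not contradict the theorems of \cite{SK22}, which concern two strategies and different balance sheets. They show that the protection found there is not a general property of imitation.

How small independent shocks can cause aggregate fluctuations is an old question (\cite{Jov,BCSW,Nirei}). Bouchaud \cite{Bou} reviews the proposal that competitive erosion of buffers pushes economies to a critical point. Elliott, Golub and Leduc \cite{EGL} prove that equilibrium investment can put a supply network at a point of discontinuity; their aggregate outcome is deterministic unless a common shock occurs. Cont and De \cite{CD} obtain common jumps from independent heavy-tailed shocks, under a critical scaling and with single defaults that have a non-vanishing effect on everyone. Here the shocks are bounded, individual exposures vanish, and no parameter is tuned to a critical value.

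Several ingredients are known. The learning rule is a noisy form of ``imitate the better realization'' \cite{Log}. Without contagion, the comparison of two agents is a classical game of timing. It is the silent duel \cite{Karlin} for independent shocks, and the two-player ``closest without going over'' game \cite{Even} for a common shock; see \cite{Abr} for a related model of competition in risk. The indifference conditions of these games already give the value $1/2$ and the function $(2-u)^{-2}$, and we claim no novelty for those calculations. We also use two standard ideas: replicator dynamics have no regret \cite{HSV}, and the types present under an invariant measure have zero mean growth rate \cite{Sch}. Limits of occupation measures of stochastic approximations are studied in \cite{FR}. The main new step is inequality \eqref{flux} below. It uses the structure of the cascade to constrain the crisis sizes along almost every trajectory, without identifying any attractor.

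\medskip\noindent{\bf Organization:} Sections~\ref{S2} and~\ref{S3} describe one round of the network and its large-population limit. Section~\ref{S4} treats the dynamics and the average default fraction. Crisis sizes are studied in Section~\ref{S5} and equilibria in Section~\ref{S6}. The proofs are in the Appendix.

\section{Finance Network}\label{S2}

We first describe a single round with $n$ agents.

\medskip\noindent{\bf Strategies and shocks:} An agent using strategy $i\in\{1,\dots,m\}$ keeps a liquid reserve $h_i$ and puts the rest of its wealth in an illiquid project. These agents form the group $G_i$, of size $n_i\ge1$ and share $x_i=n_i/n$. Agent $a$ faces a liquidity shock $\xi_a$. The shocks are i.i.d., have a density supported in $[0,\sigma]$, and have distribution function $\Phi$. We assume
\[
0=h_1<h_2<\dots<h_m,\qquad h_m\ge1+\sigma .
\]
The fineness of the menu is measured in total variation by
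\[
\eta:=\max_{i<m}d_{TV}(\xi-h_i,\ \xi-h_{i+1}).
\]
For a fixed shock distribution, $\eta\to0$ with the largest gap of the menu. For uniform shocks, $\eta$ is at most that gap divided by $\sigma$.

\medskip\noindent{\bf Connections:} Node $a$ has lent $W_{ab}\ge0$ to node $b$, with $\sum_bW_{ab}\le1$. The matrix $W$ may depend on the earlier rounds in any way. Given $W$ and the past, the agents are placed on the nodes uniformly at random, and then fresh shocks are drawn.

\medskip\noindent{\bf Clearing vectors:} Let $i(a)$ be the strategy at node $a$, and let $z_a$ be the fraction of its debt that $a$ fails to pay. The vector $z$ is the least solution of
\begin{equation}\label{clear}
z_a=\Gamma\big(\xi_a+(Wz)_a-h_{i(a)}\big),\qquad a=1,\dots,n .
\end{equation}
Here $\Gamma:\mathbb R\to[0,1]$ is nondecreasing and left-continuous, with $\Gamma(e)>0$ exactly when $e>0$. The least solution is the increasing limit of the iterates of \eqref{clear} started at $0$, and it has the fewest defaults. Agent $a$ \emph{defaults} if $z_a>0$ and \emph{survives} otherwise. Agents of $G_1$ default almost surely (a.s.), and agents of $G_m$ never do.

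If every agent has total debt $\ell$, then $\Gamma(e)=\min\{1,e^+/\ell\}$ is the rule of Eisenberg and Noe \cite{EN}. If a default destroys a fraction $\lambda$ of the assets, as in \cite{RV}, then $\Gamma(e)=\min\{1,\lambda+(1-\lambda)e/\ell\}$ for $e>0$. A fixed recovery rate $1-\lambda$, as in \cite{GK,ACM}, gives $\Gamma(e)=\lambda\one_{\{e>0\}}$. Under any of these rules, nobody would default if every agent held a reserve of at least $\sigma$.

\medskip\noindent{\bf Returns:} A defaulter is liquidated and has return $R_a=0$. A survivor in $G_i$ completes its project and has return $R_a=R^{(i)}$, where $R^{(1)}>\dots>R^{(m)}>0$. So shocks and missing payments decide who survives, but do not alter the ranking of the survivors. Only this ranking is used.

Let $s_i$ be the fraction of $G_i$ that survives, and let $\bar z=\av(z):=n^{-1}\sum_az_a$. The \emph{state} of the round is $\omega=(x,s,\bar z)$. It lies in the compact set $\Omega$, the product of the simplex with $[0,1]^{m+1}$. Define on $\Omega$
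\[
D=1-\sum_jx_js_j,\qquad Q_i=\sum_{j\ge i}x_j,\qquad A_i=\sum_{j\ge i}x_js_j,\qquad F(r)=\sum_{j:\,h_j<r}x_j .
\]
Thus $D$ is the default fraction. As in \cite{SK22}, the fitness $f_i$ of strategy $i$ is the mean of $\operatorname{sgn}(R_a-R_b)$ over $a\in G_i$ and all agents $b$. A survivor in $G_i$ beats a fraction $D+A_{i+1}$ of the agents and loses to a fraction $1-D-A_i$. A defaulter beats nobody and loses to a fraction $1-D$. Using $x_is_i=A_i-A_{i+1}$ to sum, we get
\begin{equation}\label{fit}
f_i=s_i(D+A_i+A_{i+1})-(1-D),\qquad \sum_{j\ge i}x_jf_j=A_i(D+A_i)-(1-D)Q_i .
\end{equation}
These formulas define continuous functions on $\Omega$, with $|f_i|\le1$ and $\sum_ix_if_i=0$.

\section{Asymptotic approximation}\label{S3}

The results on crisis sizes need each agent's losses to reflect the state of the whole system. Define
\[
\varrho(W):=\max_{\zeta\in[0,1]^n}\frac1n\sum_a\big|(W\zeta)_a-\av(\zeta)\big| ,
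\]
and let $W_t$, $n(t)$ and $\omega_t$ refer to round $t$. The following assumptions are used only where stated.
\begin{enumerate}
\item[{\bf A.1}] (Diversification) $\varrho(W_t)\to0$ a.s.
\item[{\bf A.2}] (Bankruptcy cost) There is $\lambda>0$ with $\Gamma(e)\ge\lambda$ for all $e>0$. We put $\kappa:=\sigma/\lambda$.
\item[{\bf A.3}] (Fixed recovery, a special case of A.2) $\Gamma(e)=\lambda\one_{\{e>0\}}$.
\end{enumerate}
For example, let each agent split one unit equally among its out-neighbours in a directed Erd\H os--R\'enyi graph with edge probability $d/n$, $d\ge1$. Then $\varrho(W)\le8/\sqrt d+2/n$ with probability at least $1-e^{-n}$ (subsection~\ref{SA1}). When $n(t)$ grows linearly, A.1 therefore holds if $d\to\infty$, however slowly.

We cannot replace $D$ by a function of $x$, since the cascade may be critical. We record instead the constraints that every large cascade obeys. Let $K$ be the set of states that satisfy
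\begin{gather}
x_is_i=x_i\Phi(h_i-\bar z)\quad\text{for all }i,\label{K1}\\
\lambda\big(D-F(r)\big)\le\bar z-r+\sigma\quad\text{for }0\le r\le\bar z,\label{K2}
\end{gather}
and $\lambda D\le\bar z$. Under A.3 we also require $\lambda D=\bar z$. Inequality \eqref{K2} says that a cascade ending at loss level $\bar z$ found enough weak agents at each lower level to keep going.

\begin{lemma}\label{L1}
Assume A.1, A.2 and $\liminf n(t)/t>0$ a.s. The set $K$ is closed. However the group sizes are chosen before each round, the distance from $\omega_t$ to $K$ tends to zero a.s.
\end{lemma}

\section{Financial Replicator Dynamics}\label{S4}

\noindent{\bf Dynamics:} After round $t$, $\Nw_t$ agents enter and $\Sw_t$ incumbents reconsider. The pairs $(\Nw_t,\Sw_t)$ are i.i.d.\ and independent of everything up to the end of round $t$. We assume $\Nw_t+\Sw_t\le B$ for a constant $B$, and $E[\Nw]>0$.

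An entrant samples two agents independently and uniformly. It copies the one with the higher return with probability $b_n$, and the other one otherwise. The reconsidering agents are drawn uniformly without replacement, and each samples one peer uniformly. It takes the strategy of the better of itself and the peer with probability $b_s$, and that of the worse otherwise. Ties are broken by a fair coin. We assume that observations are informative on balance:
\[
\beta:=(2b_n-1)E[\Nw]+(2b_s-1)E[\Sw]>0,\qquad\gamma:=\beta/E[\Nw].
\]

Let $\Delta_i(t)$ be the resulting change of $n_i$. Outside experimenters top up any group that becomes too small:
\[
n_i(t+1)=\max\{n_i(t)+\Delta_i(t),\ k_{t+1}\},\qquad n_i(1)\ge k_1\ge2B .
\]
Here $(k_t)$ is any deterministic integer sequence with increments in $\{0,1\}$, $k_t\to\infty$ and $\log k_t=o(\log t)$.

\medskip\noindent{\bf Analysis:} Let $\Hw_t$ be the history up to and including the returns of round $t$. An entrant joins $G_i$ with probability $x_i(1+(2b_n-1)f_i)$. One reconsideration changes $n_i$ by $(2b_s-1)x_if_i$ on average. Hence
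\begin{equation}\label{drift}
E[\Delta_i(t)\mid\Hw_t]=x_i(t)\big(E[\Nw]+\beta f_i(t)\big).
\end{equation}
The shares move by steps of order $1/t$, so the natural clock is $\log t$. For a sequence $(X_t)$ write
\[
\langle X\rangle_{T_1,T_2}:=\sum_{T_1\le t<T_2}\frac{X_t}t\Big/\sum_{T_1\le t<T_2}\frac1t .
\]

\begin{definition}
A sequence of windows $[T_1,T_2)$ is \emph{long} if $T_2\to\infty$ and $T_1\le T_2^{\,c}$ for a fixed $c<1$. A \emph{limit law} of a trajectory is a weak limit, along a long sequence of windows, of the empirical distribution of $D_t$ with weights proportional to $1/t$.
\end{definition}

The first result needs none of A.1--A.3.

\begin{thm}\label{T1}{\bf[Average default fraction]} Almost surely the following hold.
\begin{enumerate}
\item[a)] $\limsup_{T\to\infty}\langle D\rangle_{1,T}\le1/2$.
\item[b)] For each $\varepsilon>0$ there is a constant $C=C(\varepsilon,m,\gamma)$ such that, for all large $T$, some window with $T\le T_2\le T^C$ and $T_1\le T_2^{(1+\gamma)/(2+\gamma)}$ satisfies
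\[
\langle D\rangle_{T_1,T_2}\ge\tfrac12-2\eta-\varepsilon .
\]
In particular, the trajectory has a limit law with mean at least $1/2-2\eta$.
\item[c)] If $\gamma<1$, then $\limsup_{T\to\infty}\langle D\rangle_{1,T}\ge1/2-2\eta$.
\end{enumerate}
\end{thm}

\noindent{\bf Remarks:} Part (a) is the protection that imitation gives in general. A strategy that never defaults gains ground when a majority defaults, and it cannot gain ground forever. Part (b) shows that a fine menu uses up this allowance. An agent that slightly undercuts a popular reserve beats all the survivors holding it, at almost no extra risk. The safest strategy that remains popular can then hold its ground only if about half of the agents default.

\section{Limit laws and crisis sizes}\label{S5}

Theorem~\ref{T1} leaves open that just under half of the agents default in every round, so that the systemic risk regime is never entered. We now exclude this. Define
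\begin{equation}\label{v}
v(u,D):=(1-u)(u-2D)+(2-u)(D-u)^+=
\begin{cases}-u(1-D),&u\le D,\\(1-u)(u-2D),&u\ge D.\end{cases}
\end{equation}
By \eqref{fit}, this is the drift of the share $u$ of the lowest-reserve groups when exactly the lowest-reserve fraction $D$ defaults. The law \eqref{law} satisfies
\[
E(D^*-\theta)^+=\frac{(1-\theta)^2}{2-\theta},\qquad\text{equivalently}\qquad E\,v(\theta,D^*)=0,\qquad0\le\theta\le1 .
\]
Our main result is the following.

\begin{thm}\label{T2}{\bf[Crisis sizes]} Assume A.1 and A.2. Almost surely, the following hold for every limit law $\mu$ with mean at least $1/2-2\eta$. (Such a law exists by Theorem~\ref{T1}.)
\begin{enumerate}
\item[a)] Under A.3, for every nondecreasing, convex and $1$-Lipschitz function $\varphi$ on $[0,1]$,
\begin{equation}\label{icx}
\int\varphi\,d\mu\ \ge\ E\varphi(D^*)-2(\eta+\kappa).
\end{equation}
Moreover, under A.3 every limit law $\mu'$, whatever its mean, satisfies
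\begin{equation}\label{flux}
\int v(\theta,D)\,d\mu'\ \ge\ -2\kappa\qquad\text{for all }\theta\in[0,1].
\end{equation}
\item[b)] $\mu(D>1/2)\ge1/4-3\eta-2\kappa$.
\item[c)] For each $\theta\in(1/2,1)$ there is $c>0$, depending only on $\theta$ and $\lambda$, such that $\mu(D>\theta)\ge c$ whenever $\eta\le c$ and $\sigma\le c$.
\end{enumerate}
\end{thm}

The theorem has a direct consequence for unweighted frequencies. Let
\[
\bar\pi(\theta):=\limsup_{T\to\infty}\frac1T\,\#\{t\le T:D_t>\theta\}.
\]

\begin{cor}\label{C1}
Under A.1 and A.2, almost surely $\bar\pi(1/2)\ge1/4-3\eta-2\kappa$, and $\bar\pi(\theta)\ge c$ in the setting of Theorem~\ref{T2}(c). Under A.1 and A.3, almost surely
\[
\bar\pi(\theta)\ \ge\ \frac{1-\theta}{2-\theta}-\frac{2(\eta+\kappa)}{1-\theta}\qquad\text{for all }\theta\in[0,1).
\]
Further, fix $\theta$, $\varepsilon>0$ and the model parameters. There is $\varrho_0>0$ such that these bounds, lowered by $\varepsilon$, remain valid when A.1 is replaced by $\limsup_t\varrho(W_t)\le\varrho_0$.
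\end{cor}

\noindent{\bf Remarks:} i) With fixed recovery, the systemic risk regime has upper frequency at least $1/3-4(\eta+\kappa)$. The last part of the corollary covers sparse random graphs of large constant mean degree.

ii) The bounds do not involve the returns $R^{(i)}$, the rates of entry and switching, or the observation errors. For a given $\eta$, smaller shocks make the bounds stronger.

iii) The proof of \eqref{flux} rests on a change of variable. In the coordinate $y=1/(1-u)$, the drift \eqref{v} is affine for $u\ge D$. So the length that a surviving group occupies on the $y$-axis grows at rate $1-2D$, wherever the group lies. For a defaulting group the rate depends on its position, but the cascade reached that group, and so \eqref{K2} bounds the position from the side we need. A suitably weighted sum of these rates telescopes, and each rate has long-run mean zero.

\section{Equilibria}\label{S6}

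We now show that \eqref{law} is also the law of the default fraction when no strategy can invade. Fix a matrix $W_n$ for each $n\ge m$. Assign one agent to each strategy, so that every $f_i$ is defined, and let the other $n-m$ agents draw their strategies independently from a distribution $p$.

\begin{definition}
The distribution $p$ is an \emph{equilibrium} if $E[f_i]=\max_jE[f_j]$ whenever $p_i>0$.
\end{definition}

This is the Nash condition that an evolutionary stable strategy must satisfy. Each $E[f_i]$ is a polynomial in $p$, so equilibria exist by Kakutani's fixed point theorem.

\begin{thm}\label{T3}{\bf[Equilibrium law]} Assume A.2 and $\varrho(W_n)\to0$. Let $D^{(n)}$ be the default fraction at any equilibrium with $n$ agents. Then for all $\theta\in[0,1]$,
\[
\limsup_{n\to\infty}\left|E\big(D^{(n)}-\theta\big)^+-\frac{(1-\theta)^2}{2-\theta}\right|\le34\eta+2\kappa .
\]
Hence $D^{(n)}$ converges in distribution to $D^*$ as first $n\to\infty$ and then $\eta,\kappa\to0$.
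\end{thm}

\noindent{\bf Remarks:} In this limit the equilibria attain equality in \eqref{icx}, and a majority defaults with probability $5/9$.

Under A.3 the reserves are determined as well. On $K$ we have $D-\kappa\le F(\lambda D)\le D$. At an equilibrium the monotone function $F$ is asymptotically deterministic, and $D^*$ has full support, so $F(\lambda u)\to u$ for $0<u<1$. The reserves thus become uniform on $[0,\lambda]$. This is the knife-edge threshold distribution in Granovetter's example \cite{Gra}, in which a cascade is marginal at every size. Here it arises from the agents' choices.

\section{Conclusions}

We studied pairwise imitation of realized returns over a fine menu of reserves. Imitation caps the long-run logarithmic average of the default fraction at one half, and nearly reaches that level on infinitely many long windows. On diversified networks with a bankruptcy cost and small shocks, these defaults include recurrent large crises. One parameter-free law describes the crisis sizes at equilibrium. With fixed recovery, it also bounds them from below along almost every trajectory.

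We do not prove that trajectories converge to an equilibrium. Our dynamic lower bounds concern the windows of Theorem~\ref{T1} and upper frequencies, and they allow long calm periods in between. Returns that rank survivors imperfectly, and agents that choose their own connections, are not covered.

\section{Appendix}

\subsection{Details of Asymptotic Approximation}\label{SA1}

\noindent{\bf Random graphs:} Let $M$ be the adjacency matrix. For $\zeta\in\{0,1\}^n$ and $e\in\{-1,1\}^n$, the quantity $e^{T}(M-EM)\zeta$ is a sum of independent centred terms bounded by $1$, with variance at most $nd$. By Bernstein's inequality it exceeds $4n\sqrt d$ with probability at most
\[
\exp\Big(-\frac{16n^2d}{2nd+8n\sqrt d/3}\Big)\le e^{-3n}.
\]
The maximum defining $\varrho$ is attained at a vertex of the cube. A union bound over the $4^n$ pairs gives $\varrho(M/d)\le4/\sqrt d+1/n$ with probability at least $1-e^{-n}$. If $d_a$ is the out-degree of $a$, row $a$ of $W-M/d$ has $\ell^1$ norm at most $|d_a/d-1|$. The average of these norms is at most $\varrho(M/d)$, as one sees by taking $\zeta\equiv1$. Hence $\varrho(W)\le2\varrho(M/d)$.

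\medskip\noindent{\bf Proof of Lemma~\ref{L1}:} Fix a round and put $\epsilon=\sqrt{\varrho(W)}$. By Markov's inequality, for every $\zeta\in[0,1]^n$,
\begin{equation}\label{markov}
|(W\zeta)_a-\av(\zeta)|\le\epsilon\quad\text{for all but at most $\epsilon n$ nodes }a .
\end{equation}

The empirical distribution function of $k$ i.i.d.\ samples is uniformly within $\delta$ of the true one, except with probability at most $2e^{-2k\delta^2}$ (\cite{Mas}). Apply this to each group with $\delta=n^{-1/4}/x_i$. Except with conditional probability $2me^{-2\sqrt n}$,
\[
\Big|\tfrac1n\#\{a\in G_i:\xi_a\le r\}-x_i\Phi(r)\Big|\le n^{-1/4}\quad\text{for all $i$ and $r$}.
\]
By the conditional Borel--Cantelli lemma this holds in all but finitely many rounds. Agent $a\in G_i$ survives exactly when $\xi_a\le h_i-(Wz)_a$. With \eqref{markov} for $\zeta=z$ we get
\begin{equation}\label{K1e}
|x_is_i-x_i\Phi(h_i-\bar z)|\le\epsilon+n^{-1/4}+\sup_r\big(\Phi(r+\epsilon)-\Phi(r)\big).
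\end{equation}

Clearly $\lambda D\le\bar z$, with equality under A.3. We claim that
\begin{equation}\label{K2e}
\lambda\big(D-F(r)\big)\le\bar z-r+\sigma+2\epsilon\qquad\text{for }0\le r\le\bar z .
\end{equation}
Put $r'=r-\sigma-\epsilon$. If $r'\le0$, the claim follows from $\lambda D\le\bar z$. Otherwise $0<r'<\bar z$. Let $\Psi$ be the map on the right of \eqref{clear}, and let $z^k=\Psi^k(0)\uparrow z$. Some convex combination $\zeta$ of two consecutive iterates $z^k,z^{k+1}$ has $\av(\zeta)=r'$. It satisfies $\zeta\le z$, and $\zeta\le z^{k+1}=\Psi(z^k)\le\Psi(\zeta)$.

If $h_{i(a)}\ge r$ and $\zeta_a>0$, then $\Psi(\zeta)_a>0$, so $(W\zeta)_a>r-\sigma=\av(\zeta)+\epsilon$. By \eqref{markov} there are at most $\epsilon n$ such nodes. The nodes with reserve below $r$ therefore contribute at least $r'-\epsilon$ to $\av(\zeta)$, and hence to $\bar z$. The other nodes include at least $n(D-F(r))$ defaulters, each with $z_a\ge\lambda$. This proves \eqref{K2e}.

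Finally, take a convergent sequence of states satisfying \eqref{K1e} and \eqref{K2e} with errors tending to zero, and $\lambda D\le\bar z$. The limit satisfies \eqref{K1}, because $\Phi$ is uniformly continuous. It satisfies \eqref{K2} for $r<\bar z$, because $F(r)$ is linear in $x$. The case $r=\bar z>0$ follows from the left-continuity of $F$, and $\bar z=0$ forces $D=0$. This shows both that $K$ is closed and that every limit point of $(\omega_t)$ lies in $K$. \eop

\subsection{Proofs}

We use the strong law for martingales in this form: a square-integrable martingale is a.s.\ $O(1)+o(\text{its predictable quadratic variation})$ (\cite[Chapter 12]{Wil}).

\begin{lemma}\label{L2}
Almost surely $n(t)/t\to E[\Nw]$, only $o(t)$ experimenters arrive by time $t$, and
\begin{equation}\label{log}
\log x_i(T)=\gamma\sum_{t<T}\frac{f_i(t)}t+P_i(T)+o(\log T).
\end{equation}
Here $P_i\ge0$ is nondecreasing, and $P_i(t+1)>P_i(t)$ only if $n_i(t+1)=k_{t+1}$.
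\end{lemma}

\noindent{\bf Proof:} A move affects $G_i$ only if one of the two agents compared belongs to $G_i$. Hence $|\Delta_i|\le B$ and $E[|\Delta_i|\mid\Hw_t]\le2Bx_i$. Also $n(t)\ge\sum_{t'<t}\Nw_{t'}$, which grows linearly.

The number of experimenters joining $G_i$ after round $t$ is at most
\[
k_{t+1}-k_t+|\Delta_i(t)|\,\one_{\{n_i(t)\le k_t+B\}} .
\]
The last term is bounded, and its conditional mean is at most $2B(k_t+B)/n(t)\to0$. So the total up to time $t$ is $o(t)$, and $n(t)/t\to E[\Nw]$.

Put $Y_t=\log(1+\Delta_i(t)/n_i(t))$. Since $n_i(t)\ge k_t\ge2B$, equation \eqref{drift} gives
\[
E[Y_t\mid\Hw_t]=\frac{E[\Nw]+\beta f_i(t)}{n(t)}+O\Big(\frac1{k_tn(t)}\Big),\qquad E[Y_t^2\mid\Hw_t]=O\Big(\frac1{k_tn(t)}\Big).
\]
The martingale part of $\sum_{t<T}Y_t$ has predictable variation $o(\log T)$. Therefore
\[
\sum_{t<T}Y_t=\sum_{t<T}\frac{1+\gamma f_i(t)}t+o(\log T).
\]
Set $P_i(T)=\sum_{t<T}\log\big(n_i(t+1)/(n_i(t)+\Delta_i(t))\big)$. Then $\log n_i(T)=\log n_i(1)+\sum_{t<T}Y_t+P_i(T)$. Subtracting $\log n(T)=\log T+O(1)$ gives \eqref{log}. \eop

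\medskip
The next lemma shows that undercutting is almost free, even when a single agent can trigger a cascade.

\begin{lemma}\label{L3}
For $i\ge2$ let $V_i=(s_i-s_{i-1})(D+2A_i)$. On $\Omega$,
\begin{align}
f_{i-1}-f_i&\ge x_is_i^2-V_i,\label{u1}\\
2D-1&\ge f_i-(f_{i-1}-f_i)-V_i-2Q_{i+1}.\label{u2}
\end{align}
In any round, the conditional mean of $V_i$ given the past, $W$ and the group sizes is at most $4\eta+2/n$.
\end{lemma}

\noindent{\bf Proof:} By \eqref{fit},
\[
f_{i-1}+1-D\ge s_{i-1}(D+2A_i),\qquad f_i+1-D=s_i(D+2A_i)-x_is_i^2 .
\]
This gives \eqref{u1}. Also $f_i+1-D=s_iD+x_is_i^2+2s_iA_{i+1}\le D+x_is_i^2+2Q_{i+1}$. Together with \eqref{u1} this gives \eqref{u2}.

Choose nodes $a\in G_i$ and $b\in G_{i-1}$ uniformly. Form a second configuration, marked by primes, by exchanging the strategies at $a$ and $b$. Keep the shocks at all other nodes. Draw the new shocks at $a$ and $b$ from independent maximal couplings, so that each has law $\Phi$ and leaves ``shock minus reserve'' at its node unchanged with probability at least $1-\eta$.

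The placement is uniform, so the second configuration has the same law as the first, and in it $a$ is a uniform member of $G_{i-1}$. With $X=D+2A_i\in[0,2]$ we obtain
\[
E[V_i]=E\big[\one_{\{z_a=0\}}X-\one_{\{z'_a=0\}}X'\big].
\]
With probability at least $1-2\eta$ the two systems \eqref{clear} are identical. Then $z'=z$ and $|X-X'|\le2/n$. Otherwise the difference inside the expectation is at most $2$. \eop

\medskip\noindent{\bf Proof of Theorem~\ref{T1}:} \emph{Part (a).} Since $s_m=1$, we have $f_m=2D-1+x_m\ge2D-1$. Apply \eqref{log} with $x_m\le1$ and $P_m\ge0$.

\emph{Part (b).} Fix $\epsilon\in(0,1/4]$ and an integer $L\ge(2+\gamma)/\epsilon$, and let $C=L^m$. For $l=0,\dots,m$, let $j_l$ be the largest $j$ such that $x_j(t)\ge\epsilon/m$ for some $t\in[T^{L^l},T^C]$. These $m+1$ indices are nonincreasing, so $j_l=j_{l+1}=:j$ for some $l$. Choose $T_2\in[T^{L^{l+1}},T^C]$ with $x_j(T_2)\ge\epsilon/m$. Then
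\begin{equation}\label{tail}
Q_{j+1}(t)\le\epsilon\qquad\text{for }T_2^{1/L}\le t\le T_2 .
\end{equation}
If $j=1$, then $D_t\ge x_1(t)\ge1-\epsilon$ on this range, so $\langle D\rangle_{1,T_2}\ge9/16-o(1)$. By part (a), we therefore have $j\ge2$ for all large $T$.

Let $T_1$ be the last $t\le T_2$ with $n_j(t)=k_t$, or $T_1=1$ if there is none. In both cases $P_j(T_1)=P_j(T_2)$ and $\log x_j(T_1)=-\log T_1+o(\log T_2)$. The error in \eqref{log} is $o(\log T_2)$ uniformly over times up to $T_2$. Hence
\begin{equation}\label{w1}
\gamma\sum_{T_1\le t<T_2}\frac{f_j(t)}t=\log T_1+o(\log T_2).
\end{equation}
As $f_j\le1$, this gives $\log T_1\le\frac\gamma{1+\gamma}\log T_2+o(\log T_2)$. So $T_1\le T_2^{(1+\gamma)/(2+\gamma)}$ for large $T$, and the window has total weight at least $\log T_2/(2+\gamma)$. Now \eqref{w1} also gives $\langle f_j\rangle_{T_1,T_2}\ge-o(1)$.

The ratio $x_{j-1}/x_j$ is at least $\min\{1,n_{j-1}(1)/n_j(1)\}$ at time $T_1$, and at most $m/\epsilon$ at time $T_2$. Since $P_{j-1}$ is nondecreasing and $P_j$ is constant on the window, \eqref{log} gives $\langle f_{j-1}-f_j\rangle_{T_1,T_2}\le o(1)$.

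For each $i\ge2$, the differences between $V_i(t)$ and its conditional mean, divided by $t$, have a convergent sum. So Lemma~\ref{L3} gives $\langle V_j\rangle_{T_1,T_2}\le4\eta+o(1)$. By \eqref{tail},
\[
\langle Q_{j+1}\rangle_{T_1,T_2}\le\epsilon+(2+\gamma)/L+o(1)\le2\epsilon+o(1).
\]
Averaging \eqref{u2} now yields $\langle D\rangle_{T_1,T_2}\ge1/2-2\eta-2\epsilon-o(1)$. Take $\epsilon<\varepsilon/2$. Letting $\varepsilon\downarrow0$ along a sequence and extracting a weakly convergent subsequence gives the limit law.

\emph{Part (c).} If $\gamma<1$, then \eqref{log} gives $\log n_j(t)\ge(1-\gamma-o(1))\log t$ for every $j$. So $n_j(t)=k_t$ only finitely often, and the times $T_1$ above are bounded. \eop

\medskip
For $\phi\in C^1([0,1]^m)$ put $\Lw\phi(\omega)=\sum_ix_if_i\,\partial_i\phi(x)$. Call a finite measure $\nu$ on $\Omega$ \emph{balanced} if $\int\Lw\phi\,d\nu=0$ for all such $\phi$. Weak limits of balanced measures are balanced. For a nonempty set $I$ of strategies, let $\Omega_I$ be the set of states with $\{i:x_i>0\}=I$.

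\begin{lemma}\label{L4}
a) Almost surely, every weak limit of the weighted empirical distribution of $\omega_t$ along a long sequence of windows is balanced.

b) If $\nu$ is balanced and $\emptyset\ne J\subset I$, then
\[
\int_{\Omega_I}\frac{\sum_{j\in J}x_jf_j}{\sum_{j\in J}x_j}\,d\nu=0 .
\]
\end{lemma}

\noindent{\bf Proof:} \emph{Part (a).} Let $U_t$ be the number of experimenters arriving after round $t$; it is bounded. Then
\[
x_i(t+1)-x_i(t)=\frac{\Delta_i(t)-x_i(t)\Nw_t}{n(t)}+O\Big(\frac{U_t}t+\frac1{t^2}\Big).
\]
By \eqref{drift} the numerator has conditional mean $\beta x_if_i$. By Lemma~\ref{L2} and summation by parts, $\sum_{t<T}U_t/t=o(\log T)$. For a polynomial $\phi$, Taylor's formula and the martingale strong law give
\[
\phi(x(T))-\phi(x(1))=\gamma\sum_{t<T}\frac{\Lw\phi(\omega_t)}t+o(\log T).
\]
The left side is bounded, so $\langle\Lw\phi\rangle_{T_1,T_2}\to0$ along every long sequence of windows. This holds a.s.\ for all polynomials with rational coefficients at once, and these are dense in $C^1$.

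\emph{Part (b).} Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. Put $\chi_L(r)=\chi(L^{-1}\log r)$, with $\chi_L(0)=0$, and
\[
\Theta_L(x)=\prod_{i\in I}\chi_L(x_i)\prod_{i\notin I}\big(1-\chi_L(x_i)\big).
\]
As $L\to\infty$, $\Theta_L\to\one_{\Omega_I}$ pointwise, and $|\Lw\Theta_L|\le m\|\chi'\|_\infty/L$. Testing with $\phi\,\Theta_L$ shows that the restriction of $\nu$ to $\Omega_I$ is balanced. Now test this restriction with $\phi=\log(\delta+\sum_{j\in J}x_j)$ and let $\delta\downarrow0$. Since $|\Lw\phi|\le1$, bounded convergence applies. \eop

\medskip
We now define the rates described in Section~\ref{S5}. When $Q_i>0$, put
\[
\alpha_i=\frac{A_i}{Q_i},\qquad g_i=\frac1{Q_i}\sum_{j\ge i}x_jf_j=\alpha_i(D+A_i)-(1-D).
\]
On $\Omega_I$, for $i\in I$, let
\[
Z_i=\begin{cases}f_i-g_i-g_{i+1},&i<\max I,\\-g_i,&i=\max I.\end{cases}
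\]
In the first case $Z_i$ is the growth rate of $1/Q_{i+1}-1/Q_i=x_i/(Q_iQ_{i+1})$ under the drift $x_jf_j$. By Lemma~\ref{L4}(b), every balanced $\nu$ satisfies
\begin{equation}\label{zero}
\int_{\Omega_I}f_i\,d\nu=\int_{\Omega_I}Z_i\,d\nu=0\qquad\text{for }i\in I .
\end{equation}

\begin{lemma}\label{L5}
Let $\omega\in K\cap\Omega_I$ and $i\in I$.
\begin{enumerate}
\item[a)] If $h_i\ge\bar z$, then $Z_i\le1-2D+\kappa/(1-D+\kappa)$.
\item[b)] If $h_i<\bar z$ and $D=1$, then $Z_i=0$. If $h_i<\bar z$ and $D<1$, then $i<\max I$ and
\[
Z_i=(1-D)\Big(1-\frac1{Q_i}-\frac1{Q_{i+1}}\Big)\le-\frac{1-D}{Q_{i+1}} .
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} By \eqref{K1}, $s_j$ is nondecreasing in $j\in I$ and vanishes when $h_j\le\bar z$.

\emph{Part (a).} The groups with $h_j\ge\bar z$ contain all the survivors. By \eqref{K2} their total share is $1-F(\bar z)\le1-D+\kappa$. Monotonicity gives $\alpha_i\ge(1-D)/(1-D+\kappa)$. If $i<\max I$, then also $s_i\le\alpha_i\le\alpha_{i+1}$, and so
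\[
Z_i=s_i(D+A_i+A_{i+1})-\alpha_i(D+A_i)-\alpha_{i+1}(D+A_{i+1})+1-D\le1-D-\alpha_iD .
\]
The same upper bound is immediate for $i=\max I$. It equals $1-2D+(1-\alpha_i)D$, which proves the claim.

\emph{Part (b).} Here $s_i=0$ and $A_i=A_{i+1}=1-D$. If $D<1$, the survivors lie in higher groups, so $i<\max I$. Substitute in the definition of $Z_i$, and use $Q_i\le1$. \eop

\medskip\noindent{\bf Proof of Theorem~\ref{T2}:} Pass to a further subsequence of windows. By Lemmas~\ref{L1}, \ref{L2} and~\ref{L4}, every limit law is the law of $D$ under a balanced probability measure $\nu$ supported on $K$. We use only this property and, where needed, the bound $\bar D:=\int D\,d\nu\ge1/2-2\eta$.

\emph{Part (a).} Under A.3 we have $\bar z=\lambda D$, and \eqref{K2} becomes
\begin{equation}\label{pin}
F(\lambda u)\ge u-\kappa\qquad\text{for }0\le u\le D .
\end{equation}
Since $v(0,D)=v(1,D)=0$, we may fix $\theta\in(0,1)$. Put $y(u)=1/(1-u)$, $Y=y(\theta)$ and
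\begin{equation}\label{psi}
\psi(u):=\frac{v(u,D)}{(1-u)^2}=\begin{cases}(1-D)\big(y(u)-y(u)^2\big),&u\le D,\\(1-2D)\,y(u)-1,&u\ge D.\end{cases}
\end{equation}
Fix $I$. Let $i_1<\dots<i_q$ be the members of $I$ with $h_i<\lambda\theta$; possibly $q=0$. Put $c_k=h_{i_k}/\lambda$ for $k\le q$, and $c_{q+1}=\theta$. These numbers do not depend on the state. We claim that on $K\cap\Omega_I$, for $k\le q$,
\begin{equation}\label{seg}
Z_{i_k}\le\frac{\psi(c_{k+1})-\psi(c_k)}{y(c_{k+1})-y(c_k)}+2\kappa Y .
\end{equation}

{\bf Case 1:} $D\le c_k$. The quotient equals $1-2D$. Since $D<\theta$, Lemma~\ref{L5}(a) gives \eqref{seg}.

{\bf Case 2:} $D=1$. Then $\psi\equiv0$ and $Z_{i_k}=0$.

{\bf Case 3:} $c_k<D<1$. Let $\hat c=\min\{c_{k+1},D\}$ and $i=i_k$. No member of $I$ has its reserve strictly between $\lambda c_k$ and $\lambda c_{k+1}$. So \eqref{pin} gives
\[
Q_i=1-F(\lambda c_k)\le1-c_k+\kappa,\qquad Q_{i+1}=1-F(\lambda\hat c)\le1-\hat c+\kappa .
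\]
For $u\le\min\{D,\theta\}$ we have $(1-D)y(u)\le1$, and hence
\[
\frac{1-D}{1-u+\kappa}\ge(1-D)y(u)\big(1-\kappa y(u)\big)\ge(1-D)y(u)-\kappa Y .
\]
Lemma~\ref{L5}(b) therefore yields
\[
Z_i\le S+2\kappa Y,\qquad S:=(1-D)\big(1-y(c_k)-y(\hat c)\big).
\]
By \eqref{psi}, $\psi(\hat c)-\psi(c_k)=S\,(y(\hat c)-y(c_k))$. If $\hat c=c_{k+1}$, this proves \eqref{seg}. Otherwise $\hat c=D$, and
\[
S=-D-(1-D)y(c_k)\le-1\le1-2D .
\]
On $[D,c_{k+1}]$ the slope of $\psi$ with respect to $y$ is $1-2D$. So the quotient in \eqref{seg} is at least $S$, and the claim follows.

Next let $u=\min\{c_1,D\}$. Then $F(\lambda u)=0$, so $u\le\kappa$ by \eqref{pin}. Both lines of \eqref{v} give $\psi(c_1)\ge-uY\ge-\kappa Y$. Multiply \eqref{seg} by $y(c_{k+1})-y(c_k)$ and sum over $k$. These weights add up to at most $Y-1$, so
\[
\psi(\theta)\ge\sum_{k=1}^q\big(y(c_{k+1})-y(c_k)\big)Z_{i_k}-2\kappa Y^2\qquad\text{on }K\cap\Omega_I .
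\]
Integrate over $\Omega_I$ using \eqref{zero}, sum over $I$, and divide by $Y^2$. This proves \eqref{flux}.

If $\bar D\ge1/2-2\eta$, then \eqref{v} and \eqref{flux} give
\begin{equation}\label{stop}
\int(D-\theta)^+d\nu\ge\frac{(1-\theta)(2\bar D-\theta)-2\kappa}{2-\theta}\ge\frac{(1-\theta)^2}{2-\theta}-2(\eta+\kappa).
\end{equation}
Each $\varphi$ in the statement is a constant plus a mixture of the functions $(\,\cdot-\theta)^+$, with total mass at most one. This proves \eqref{icx}.

\emph{Part (b).} On $K\cap\Omega_I$ let $i=\min I$. If $D>\kappa$, then $F(\bar z)>0$ by \eqref{K2}. So $h_i<\bar z$, $s_i=0$ and $f_i=D-1$. Thus in all cases $f_i\le1-(2-D)\one_{\{D>\kappa\}}$. By \eqref{zero}, summed over $I$,
\[
\int(2-D)\one_{\{D>\kappa\}}\,d\nu\le1 .
\]
For every $D\in[0,1]$,
\[
D\le\kappa+\tfrac13(2-D)\one_{\{D>\kappa\}}+\tfrac23\one_{\{D>1/2\}} .
\]
Integrating gives $\nu(D>1/2)\ge\frac32\big(\frac16-2\eta-\kappa\big)$, which implies the claim.

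\emph{Part (c).} Put $\tau=1-\theta<1/2$ and $w=\lambda\tau^2/2$. We may assume $\kappa\le\tau^2/2$ and $\eta\le1/16$. On $\Omega_I$ and for $r\in[0,1]$, let $i(r)$ be the largest $i\in I$ with $h_i\le r$. Set $H(r)=1-2D-Z_{i(r)}$, or $H(r)=1-2D$ if there is no such $i$. By \eqref{zero},
\[
\int H(r)\,d\nu=1-2\bar D\le4\eta .
\]
Note that $Q_{i(r)+1}\le1-F(r)$. We have three bounds on $K$.
\begin{enumerate}
\item[1.] Always $H(r)\ge-1$. This is immediate from Lemma~\ref{L5}.
\item[2.] If $D<1/4$, or if $D\le\theta$ and $r\ge\bar z$, then $H(r)\ge-\kappa/\tau$.

When $h_{i(r)}\ge\bar z$, this is Lemma~\ref{L5}(a). In the other cases $H(r)\ge1-2D$, which settles $D<1/4$. Suppose then that $1/4\le D\le\theta$ and $r\ge\bar z$. We have $F(r)\ge F(\bar z)\ge D-\kappa>0$, so $i(r)$ exists. If $h_{i(r)}<\bar z$, Lemma~\ref{L5}(b) gives $Z_{i(r)}\le-(1-D)/(1-D+\kappa)\le-1+\kappa/\tau$, which suffices.
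\item[3.] If $1/4\le D\le\theta$ and $\bar z-w\le r<\bar z$, then $H(r)\ge\tau$.

Here $\bar z\ge\lambda/4>w$, and \eqref{K2} gives $F(r)\ge D-\tau^2>0$. So $i(r)$ exists, and Lemma~\ref{L5}(b) gives $Z_{i(r)}\le-(1-D)/(1-D+\tau^2)\le-1+\tau$. Hence $H(r)\ge2(1-D)-\tau\ge\tau$.
\end{enumerate}
Choose $M$ with $e^{-Mw}=\tau/4$. When $1/4\le D\le\theta$, bounds 1 and 3 give
\[
\int_0^{\bar z}H(r)Me^{Mr}dr\ge e^{M\bar z}\big(\tau-2e^{-Mw}\big)\ge\frac\tau2 .
\]
Together with bounds 1 and 2, this shows that everywhere on $K$
\[
\int_0^1H(r)Me^{Mr}dr\ge\frac\tau2\one_{\{D\ge1/4\}}-2e^M\one_{\{D>\theta\}}-\frac{\kappa e^M}\tau .
\]
The $\nu$-integral of the left side is at most $4\eta e^M$. Also $\nu(D\ge1/4)\ge\bar D-1/4\ge1/8$. Therefore
\[
\nu(D>\theta)\ge\frac{\tau e^{-M}}{32}-2\eta-\frac\kappa{2\tau}.
\]
Since $M$ depends only on $\theta$ and $\lambda$, the claim follows. \eop

\medskip\noindent{\bf Proof of Corollary~\ref{C1}:} Let $X_t=\one_{\{D_t>\theta\}}$ and let $\bar X_t$ be its running mean, with $\bar X_0=0$. Then $X_t/t=\bar X_t-\bar X_{t-1}+\bar X_{t-1}/t$. So $\limsup\langle X\rangle_{T_1,T_2}\le\bar\pi(\theta)$ along long windows. The set $\{D>\theta\}$ is open, and hence $\bar\pi(\theta)\ge\mu(D>\theta)$ for every limit law $\mu$. Now apply Theorem~\ref{T2}(b) and (c), and combine \eqref{stop} with $(D-\theta)^+\le(1-\theta)\one_{\{D>\theta\}}$.

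For the last statement, note that Theorem~\ref{T1} and Lemma~\ref{L4} do not use A.1. If $\limsup\varrho(W_t)\le\varrho_0$, they give a.s.\ a balanced probability measure $\nu$ with $\bar D\ge1/2-2\eta$ and $\nu(D>\theta)\le\bar\pi(\theta)$. By the proof of Lemma~\ref{L1}, its support lies within a distance of $K$ that tends to zero with $\varrho_0$. Suppose that such measures violated one of the bounds by $\varepsilon$ for a sequence $\varrho_0\to0$. A weak limit would be balanced and supported on $K$, would have $\bar D\ge1/2-2\eta$, and would violate the same bound. This contradicts the proof of Theorem~\ref{T2}. \eop

\medskip\noindent{\bf Proof of Theorem~\ref{T3}:} Take any subsequence along which the equilibria converge to some $p$ and the law of $\omega$ converges to some $\nu$. By Lemma~\ref{L1}, $\nu$ is supported on $K$. By the law of large numbers, $x=p$ holds $\nu$-a.s. The integral $\int f_i\,d\nu$ is maximal at each $i$ with $p_i>0$, and $\sum_ip_if_i=0$ $\nu$-a.s. Hence
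\begin{equation}\label{nash}
\int f_i\,d\nu\le0\quad\text{for all $i$, with equality if }p_i>0 .
\end{equation}
Lemma~\ref{L3} gives $\int V_i\,d\nu\le4\eta$ for $i\ge2$. Since $f_m\ge2D-1$ $\nu$-a.s., we have $\bar D\le1/2$.

Let $p_i>0$. From $f_i\le2s_i-(1-D)$ we get $\int s_i\,d\nu\ge1/4$. As $s_1=0$ $\nu$-a.s., this forces $i\ge2$. By \eqref{u1}, \eqref{nash} and Jensen's inequality,
\[
\frac{p_i}{16}\le p_i\int s_i^2\,d\nu\le4\eta .
\]
So every $p_i$ is at most $64\eta$. Applying \eqref{u2} to the largest $i$ with $p_i>0$ gives
\begin{equation}\label{mean}
-4\eta\le2\bar D-1\le0 .
\end{equation}

The numbers $u_i=1-Q_i$ are $\nu$-a.s.\ constant. On $K$,
\[
\min\{Q_i,1-D\}-\kappa\le A_i\le\min\{Q_i,1-D\}.
\]
Indeed, $A_i=1-D$ if $h_i\le\bar z$, and otherwise $Q_i-A_i\le D-F(\bar z)\le\kappa$. Replacing $A_i$ by this minimum in the second formula of \eqref{fit} gives exactly $-v(u_i,D)$. The derivative of that formula in $A_i$ is $D+2A_i\in[0,2]$. So \eqref{nash} yields
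\[
\Big|\int v(u_i,D)\,d\nu\Big|\le2\kappa .
\]
Every $\theta\in[0,1]$ is within $32\eta$ of some $u_i$ or of $1$. Moreover $v(1,D)=0$, and $v$ is $1$-Lipschitz in $u$. Hence $|\int v(\theta,D)\,d\nu|\le2\kappa+32\eta$. By \eqref{v},
\[
\int(D-\theta)^+d\nu-\frac{(1-\theta)^2}{2-\theta}=\frac{\int v(\theta,D)\,d\nu+(1-\theta)(2\bar D-1)}{2-\theta}.
\]
By \eqref{mean}, the right side is at most $34\eta+2\kappa$ in absolute value. Finally, the probability laws on $[0,1]$ form a compact set, and each is determined by the integrals of the functions $(\,\cdot-\theta)^+$. This gives the convergence in distribution. \eop

\end{document}
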